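# EFFICIENT ESTIMATION OF POISSON AND BINARY ADDITIVE MODELS WHEN THE ORACLE INFORMATION IS INFINITE

Claude

*Autonomous unpublished manuscript*

The oracle variance of Linton (2000) for one component of a generalized additive model is the reciprocal of an information integral. We determine what replaces it in Poisson and Bernoulli models with a truncated identity link, where the integral diverges when the mean reaches the edge of its range. We assume $\ell\ge2$ derivatives, a positive Lipschitz design density, and identification and transversality conditions. The target is the kernel-smoothed component at a point, with bandwidth $n^{-1/(2\ell+1)+o(1)}$. With three or more covariates, at least two of the other components being nowhere flat, a feasible estimator attains the new oracle bound. With two covariates no regular estimator does. The sharp bound is then the oracle's multiplied by the expected number of visits that a killed random walk makes to its starting point. This factor is at most $\ell^2/(2\ell-1)$, and it takes that value, which is $4/3$ for $\ell=2$, in the Poisson model when the component of interest is strictly monotone.

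## 1. INTRODUCTION

A central attraction of additive models is that each component can usually be estimated as well as if the others were known. This oracle property holds in such generality that a smooth model with a well-behaved design is expected to have it. We show that it can fail in the simplest models for count and binary data, and we calculate the loss exactly.

Let $(X,Y)$ be a random variable, with $Y$ scalar and $X\in[0,1]^d$ having density $p$. Suppose that

$$E(Y|X=x)=F\{\eta(x)\},\qquad \eta(x)=c+\sum_{\alpha=1}^d m_\alpha(x_\alpha),\qquad \int_0^1m_\alpha=0, \tag{1}$$

where $F$ is known, and let $\sigma^2(x)=\operatorname{var}(Y|X=x)$. Stone (1986) shows that components with $\ell$ derivatives can be estimated at the one-dimensional rate $n^{-\ell/(2\ell+1)}$. Linton (2000) defines an oracle estimator of $m_1(x_1)$ from a local likelihood in which $c,m_2,\dots,m_d$ are known. For a correctly specified linear exponential family, with kernel $K$ and bandwidth $h$, its variance is $\|K\|_2^2V_E/(nh)$, where

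$$V_E^{-1}=\int\sigma^{-2}(x)F'\{\eta(x)\}^2p(x)\,dx_{-1}. \tag{2}$$

He shows that a two-step estimator does equally well, and he attributes this to a local orthogonality between the components.

Later work has weakened the conditions. Horowitz and Mammen (2004) need only two derivatives whatever the dimension. Yu, Park, and Mammen (2008) and Liu, Yang, and Härdle (2013) obtain the oracle property by smooth backfitting and by spline backfitting. For ordinary additive regression, Horowitz, Klemelä, and Mammen (2006) establish equality of minimax constants, and Wahl (2014) and Gregory, Mammen, and Wahl (2021) allow rough or numerous nuisance components. These results concern models in which (2) is finite. Horowitz and Mammen, for example, bound $F'$ above and $\sigma^2$ away from zero.

The integral need not be finite. We consider two models:

$$Y|X\ \text{Poisson},\quad F(t)=\max(t,0);\qquad\qquad Y|X\ \text{Bernoulli},\quad F(t)=\min\{\max(t,0),1\}. \tag{3}$$

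The first is an additive intensity model. The second is the additive form of the linear probability model, truncated so that its values are probabilities (see Horrace and Oaxaca, 2006). When the index crosses a truncation point transversally on the slice through $x_1$, (2) diverges and $V_E=0$.

In this paper we find the oracle bound at such points, and we ask whether it is feasible when neither the other components nor the truncation boundary are known. The assumptions are those summarized in the abstract. The conditions on the point hold at all but finitely many such points if the components have only nondegenerate critical points. The oracle variance is of order $(nh\log n)^{-1}$. It is feasible when $d\ge3$. When $d=2$ it is not, and we give the sharp bound and an estimator that attains it. Independence of the covariates does not remove the loss.

Rates involving $n\log n$ are classical for parametric densities that vanish linearly at an endpoint (Woodroofe, 1972; Ibragimov and Hasminskii, 1981; Smith, 1985), and our treatment of the likelihood follows the truncation idea used there. Hall and Van Keilegom (2009) and Jirak, Meister, and Reiß (2014) study nonregular estimation of a single regression curve. The connection between variances in two-way layouts and networks is due to Tjur (1991), among others; see also Jochmans and Weidner (2019). Paths with alternating horizontal and vertical steps go back to Diliberto and Straus (1951) in approximation theory. We know of no earlier efficiency bound for an additive component when (2) diverges.

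Section 2 gives the oracle bound and treats $d\ge3$. Section 3 treats $d=2$ and gives examples. Assumptions and proofs are in the Appendix. We write $\Rightarrow$ for convergence in distribution and $\|\cdot\|_2$ for the Lebesgue $L_2$ norm.

## 2. MEANS THAT REACH THE EDGE OF THEIR RANGE

### 2.1. Infeasible Procedures

Let $\mathcal E$ be the set of truncation points, $\{0\}$ or $\{0,1\}$. Then $\sigma^2=v(\eta)$, where $v=F$ in the Poisson model and $v=F(1-F)$ in the Bernoulli model. Fix a point $x_1^0$. With $q$ the joint density of $(X_1,\eta(X))$, put

$$q_0=\sum_{e\in\mathcal E}q(x_1^0,e)>0 .$$

Like Linton, we compare procedures that have the same kernel, bandwidth, and smoothing bias. We do so by taking as the target

$$\theta_n=\frac1h\int K_o(x_1)m_1(x_1)\,dx_1,\qquad K_o(x_1)=K\Big(\frac{x_1-x_1^0}{h}\Big).$$

Let $\epsilon_n=(nh\log n)^{-1/2}$. A *local sequence* is a sequence of additive indices $\eta_n$ with $\|\eta_n-\eta\|_\infty=O(\epsilon_n)$ whose components have uniformly bounded $\ell$th derivatives. Along such a sequence, $\theta_n$ is computed from the first component of $\eta_n$. An estimator $T_n$ is *regular* if $\epsilon_n^{-1}(T_n-\theta_n)$ has the same limit law along all local sequences. We call $V$ a *lower bound* if both of the following hold, even when $p$ is known.

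(a) The limit law of every regular estimator is the convolution of $N(0,V)$ with some probability law.

(b) For every estimator and every $V'<V$, there is a local sequence along which $\limsup\epsilon_n^{-2}E(T_n-\theta_n)^2\ge V'$.

In the *oracle model*, $c,m_2,\dots,m_d$ are known and only $m_1$ varies along local sequences.

All our procedures use the same preliminary estimates. Set aside three blocks of $N=\lfloor n/\sqrt{\log n}\rfloor$ observations.

1. From the first block, compute a regressogram $\bar m$ with $\lceil N^{1/(d+2)}\rceil$ equal bins per coordinate. Let $\mathcal A=\{x:v(\bar m(x))\ge1/\log n\}$.
2. In each of the other two blocks, use the observations with $X_i\in\mathcal A$ to fit by least squares an additive step function with $k=\lceil\sqrt N\rceil$ equal bins per coordinate. Call the fit from the third block $\check\eta=\check c+\sum_\alpha\check m_\alpha$, with centered components.
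3. Project each component of the fit from the second block, in $L_2$, on the piecewise polynomials of degree $\ell-1$ with $\lceil N^{1/(2\ell+1)}\rceil$ equal cells. Among twice continuously differentiable additive functions with second derivatives bounded by $\log n$, let $\tilde\eta$ minimize the uniform distance to this projection, to within $1/n$.

Define trimmed inverse variance weights by

$$\tilde\tau(x)=\frac{1\{v(\tilde\eta(x))\ge r\}}{v(\tilde\eta(x))},\qquad r=\max\{\epsilon_n,N^{-\ell/(2\ell+1)}\}(\log n)^3 .$$

Sums over $i$ below run over the remaining $n'=n-3N$ observations. The oracle estimator is one scoring step for the local likelihood:

$$\hat\theta^O=\frac1h\int K_o\check m_1+\|K\|_2^2\,\frac{\sum_iK_o(X_{1i})\tilde\tau(X_i)\{Y_i-c-\check m_1(X_{1i})-\sum_{\alpha\ge2}m_\alpha(X_{\alpha i})\}}{\sum_iK_o^2(X_{1i})\tilde\tau(X_i)} . \tag{4}$$

**THEOREM 1.** *Suppose that* (1), (3), *and Assumptions* A *and* B *in the Appendix hold, with $d\ge2$. Along every local sequence in the oracle model,*

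$$\epsilon_n^{-1}(\hat\theta^O-\theta_n)\Rightarrow N(0,V_O),\qquad V_O=\frac{2\ell+1}{\ell}\,\frac{\|K\|_2^2}{q_0}.$$

*Furthermore, $V_O$ is a lower bound in the oracle model.*

**Remark 1.** Let $\ell=2$ and let $h$ be proportional to $(n\log n)^{-1/5}$. For fixed $\eta$, the error $\hat\theta^O-m_1(x_1^0)$ is then asymptotically normal, with Linton's bias $\frac12h^2m_1''(x_1^0)\int u^2K(u)\,du$ and with variance $5\|K\|_2^2/(2q_0nh\log n)$. The rate is $(n\log n)^{-2/5}$. For general $\ell$, a kernel of order $\ell$ gives the rate $(n\log n)^{-\ell/(2\ell+1)}$.

### 2.2. Feasible Procedures

For $d\ge3$, let $\hat\theta$ be (4) with the residual in braces replaced by $Y_i-\check\eta(X_i)$.

**THEOREM 2.** *Suppose that* (1), (3), *and Assumptions* A *and* B *hold, with $d\ge3$. Along every local sequence, $\epsilon_n^{-1}(\hat\theta-\theta_n)\Rightarrow N(0,V_O)$.*

The reason is geometric. The estimator puts its weight near the set where $x_1=x_1^0$ and $\eta(x)\in\mathcal E$. When $d\ge3$, each of the other coordinates varies over this set, so errors in the other components are averaged out. When $d=2$ the set is finite, and they are not.

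## 3. THE BIVARIATE MODEL

Let $d=2$. Call the values of $x_1$ *rows* and the values of $x_2$ *columns*. Join a row and a column by an edge when $\eta(x_1,x_2)\in\mathcal E$. Let $\mathcal V$ be the connected component of this bipartite graph that contains the row $o=x_1^0$. Under Assumption B it is finite.

A vertex $a$ has a coordinate $\alpha(a)\in\{1,2\}$, a position $z_a$, and a slope $s_a=|m_{\alpha(a)}'(z_a)|$. An edge between the row $a$ and the column $b$ has weight

$$w_{ab}=w_{ba}=\frac{p(z_a,z_b)}{s_as_b},$$

and $w_{ab}=0$ for pairs that are not joined. Let $w_a=\sum_bw_{ab}$ and $P_{ab}=w_{ab}/w_a$. Define

$$\Gamma=\sum_{j=0}^\infty\lambda^j(P^j)_{oo},\qquad \lambda=1-\frac1\ell . \tag{5}$$

Thus $\Gamma$ is the expected number of visits to $o$, counting the start, by a walk that has transition matrix $P$ and is killed with probability $1/\ell$ before each step.

Our estimator updates both components at all the vertices at once. Give vertex $a$ the kernel

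$$K_a(x)=K\Big(\frac{x_{\alpha(a)}-z_a}{h_a}\Big),\qquad h_a=\frac{hs_o}{s_a},$$

and collect these in a vector $\mathbf K$. Let $\tilde{\mathbf K}$ be the corresponding vector computed from $\tilde\eta$ and its graph.¹ Put

$$\hat M=\frac1{n'}\sum_i\tilde{\mathbf K}(X_i)\tilde{\mathbf K}(X_i)^T\tilde\tau(X_i),\qquad \hat S=\frac1{n'}\sum_i\tilde{\mathbf K}(X_i)\tilde\tau(X_i)\{Y_i-\check\eta(X_i)\},$$

$$\hat\theta=\frac1h\int K_o\check m_1+\|K\|_2^2\,(\hat M^{-1}\hat S)_o . \tag{6}$$

With the single vertex $o$, this is the estimator of Section 2.2.

### 3.1. Asymptotics

**THEOREM 3.** *Suppose that* (1), (3), *and Assumptions* A *and* B *hold, with $d=2$. Along every local sequence,*

$$\epsilon_n^{-1}(\hat\theta-\theta_n)\Rightarrow N(0,\Gamma V_O),$$

*and $\Gamma V_O$ is a lower bound. Furthermore,*

$$1<\Gamma\le\frac{\ell^2}{2\ell-1},$$

*with equality on the right if and only if $o$ is the only row in $\mathcal V$.*

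In particular, no choice of pilot gives a regular two-step estimator with the oracle's limit law.

**Remark 2.** The value of $\lambda$ has a simple explanation. Each halving of the distance from the truncation boundary contributes the same amount of information, until the distance reaches about $\epsilon_n$, which is $h^\ell$ up to a factor $n^{o(1)}$. At distances greater than $h$, local changes in $m_1$ and $m_2$ affect different observations. At distances less than $h$, they affect the same observations and cannot be told apart. On a logarithmic scale the second range is a fraction $1-1/\ell$ of the whole.

**Remark 3.** The proof shows that $\|K\|_2^4(\hat M^{-1})_{oo}/n'$, divided by the asymptotic variance of $\hat\theta$, converges in probability to one. This gives standard errors in both Theorems 2 and 3 without an estimate of $p$.

### 3.2. Examples

**Example 1 (Poisson)**

The rows of $\mathcal V$ are the points at which $m_1$ takes the value $m_1(x_1^0)$. If $m_1$ is strictly monotone, there is only one, and $\Gamma=\ell^2/(2\ell-1)$ whatever the admissible $m_2$ and $p$. The efficiency relative to the oracle is $3/4$ for $\ell=2$ and $7/16$ for $\ell=4$. For instance, take $0<x_1^0<1/2$ and $\ell=2$. The mean $\max(x_1+x_2-\frac12,0)$ gives efficiency $3/4$, whereas the mean $\max(x_1+x_2+x_3-\frac12,0)$ gives full efficiency.

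Suppose instead that $m_1$ is not monotone and that the covariates are independent, with $X_1$ having density $p_1$. From every column the walk moves to $o$ with the same probability $\kappa=\{p_1(z_o)/s_o\}/\sum_{\text{rows }a}\{p_1(z_a)/s_a\}$. Hence $\Gamma=1+\kappa\lambda^2/(1-\lambda^2)$, which is $1+\kappa/3$ for $\ell=2$.

**Example 2 (linear probability)**

Let $X$ be uniform and $\eta(x)=\frac12+\gamma(x_1+x_2-1)$. The graph is a staircase between the lines $\eta=0$ and $\eta=1$, and its edges have equal weights. Let $\gamma\to\infty$ through values at which no vertex is an endpoint of $[0,1]$. The walk then approaches the simple walk on the integers, so that

$$\Gamma\to\sum_{j\ge0}\binom{2j}{j}\Big(\frac\lambda2\Big)^{2j}=(1-\lambda^2)^{-1/2}.$$

The limit is $2/\sqrt3$ for $\ell=2$.

## 4. CONCLUDING REMARKS

In the models (3), the oracle standard remains meaningful when (2) diverges, but whether it can be met depends on the number of covariates. A third covariate restores the local orthogonality that two covariates lack.

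The lower bound in Theorem 3 perturbs $m_2$ within the same smoothness class as $m_1$. It does not apply if $m_2$ is known to be smoother. We have taken $\ell$ as known, and we have not treated the exceptional points excluded by Assumption B. Finally, the remainder terms vanish only logarithmically, so the limits may be poor approximations in small samples.

## NOTES

1. If the graph of $\tilde\eta$ is infinite or has a zero slope, or if a matrix that we invert is singular, set the estimator to zero. The probability of this tends to zero.

## APPENDIX

**Assumption A.**

1. The observations are i.i.d., $d$ is fixed, and $p$ is Lipschitz and bounded away from zero on $[0,1]^d$.
2. Each $m_\alpha$ has $\ell\ge2$ continuous derivatives on $[0,1]$.
3. For every $\alpha$ and $t\in[0,1]$, there is an $x$ with $x_\alpha=t$ and $\sigma^2(x)>0$.
4. The kernel $K$ is even, has $\ell$ continuous derivatives, vanishes outside $[-1,1]$, and integrates to one.
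5. The bandwidth satisfies $h=n^{-1/(2\ell+1)+o(1)}$ and $\liminf nh^{2\ell+1}\log n>0$.

**Assumption B.**

1. We have $0<x_1^0<1$ and $m_1'(x_1^0)\ne0$. The pair $(X_1,\eta(X))$ has a Lipschitz density $q$ near each point $(x_1^0,e)$, $e\in\mathcal E$, and $q_0>0$.
2. If $d=2$, every $a\in\mathcal V$ has $0<z_a<1$ and $s_a>0$.
3. If $d\ge3$, at least two of $m_2,\dots,m_d$ are nowhere flat, in the sense that $\operatorname{Leb}\{t:|m_\beta(t)-u|\le s\}\le Cs^\nu$ for some $C<\infty$, some $\nu\in(0,1]$, and all $u$ and $s>0$.

When $d=2$, the vertices lie on finitely many level sets of $m_1$ and $m_2$, and any level set that meets $\mathcal V$ is contained in it. Under B2 these level sets are finite, so $\mathcal V$ is finite.

Suppose that every component has finitely many critical points, each with a nonzero second derivative. Then B holds at all but finitely many of the $x_1^0$ whose slice meets $\{\eta\in\mathcal E\}$. Indeed, B3 holds with $\nu=1/2$. Discard the finitely many $x_1^0$ at which $m_1$ differs by an integer from a critical or endpoint value of $m_1$, or from minus the sum of $c$ and one such value of each other component. Then B2 holds. Moreover, at every point of the slice with $\eta\in\mathcal E$, some coordinate other than the first is interior and noncritical. A partition of unity and a change of variable in that coordinate give B1.

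We use the following notation. The letter $C$ denotes constants that do not depend on $n$. An additive function is written $f=\sum_\alpha f_\alpha$ with the constant carried by $f_2$, so that $\|f\|_2^2=\sum_\alpha\|f_\alpha\|_2^2$. For $d\ge3$, let $\mathcal V=\{o\}$, $s_o=|m_1'(x_1^0)|$, $w_o=q_0/s_o$, $W=0$, and $\Gamma=1$. For $d=2$, let $W=(w_{ab})$. Put

$$J(\mu)=s_o\{\operatorname{diag}(w_a)+\mu W\},\qquad M=h\|K\|_2^2\log(1/r)\,J\Big(\frac{\log(h/r)}{\log(1/r)}\Big).$$

Because $|y^TWy|\le\sum_aw_ay_a^2$, the matrix $J(\mu)$ is positive definite for $|\mu|<1$. By A5,

$$r=n^{-\ell/(2\ell+1)+o(1)},\qquad r/\epsilon_n\ge(\log n)^3,\qquad\log(r/\epsilon_n)=o(\log n).$$

Therefore

$$\frac{M}{h\log n}\to I:=\frac{\ell}{2\ell+1}\|K\|_2^2J(\lambda).$$

We have $s_ow_o=q_0$. For $d=2$, $J(\lambda)^{-1}=s_o^{-1}\sum_{j\ge0}(-\lambda P)^j\operatorname{diag}(w_a)^{-1}$, and $(P^j)_{oo}=0$ for odd $j$. Hence, for every $d$,

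$$\|K\|_2^4(I^{-1})_{oo}=\Gamma V_O,\qquad \|K\|_2^4/I_{oo}=V_O. \tag{A.1}$$

Let $D(x)$ be the distance from $\eta(x)$ to $\mathcal E$. Where $v(\eta)>0$ we have $D/2\le v(\eta)\le D$. Let $T_a=\{x:|x_{\alpha(a)}-z_a|\le2h_a\}$.

For each vertex $a$, with $\alpha=\alpha(a)$, the density of $(X_\alpha,\eta(X))$ is Lipschitz near the points $(z_a,e)$, and its values at these points add up to $s_aw_a$. This is B1 when $d\ge3$, and it follows from B2 by a change of variable when $d=2$. Thus, for almost all $x_\alpha$ in a fixed neighborhood of $z_a$,

$$\operatorname{Leb}\{x_{-\alpha}:D(x)\le s\}\le Cs\quad\text{for all }s>0, \tag{A.2}$$

and consequently

$$\int_{D\ge r/2}\frac{dx_{-\alpha}}{D}\le C\log n,\qquad \int_{D\ge r/2}\frac{r\,dx_{-\alpha}}{D^2}\le C. \tag{A.3}$$

The proofs use two lemmas, which are given at the end.

**Proof of the Limit Distributions in Theorems 1–3.** Consider (6) first. Fix a local sequence and let $\delta=\eta_n-\check\eta$. Condition on the three preliminary blocks, and work on the event in Lemma 1(b).

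On the support of $\tilde\tau$ we have $E(Y|X)=\eta_n(X)$ and $\tilde\tau\le C/D$, and $\tilde\tau v(\eta_n)\to1$ uniformly. Also $D\ge r/2$ there, so that $\int_{T_a}\tilde\tau^2\le Ch/r$ by (A.3). Write $\hat S=U+R$, where

$$U=\frac1{n'}\sum_i(\tilde{\mathbf K}\tilde\tau)(X_i)\{Y_i-\eta_n(X_i)\},\qquad R=\frac1{n'}\sum_i(\tilde{\mathbf K}\tilde\tau\delta)(X_i).$$

The vector $U$ has mean zero, and by Lemma 2 its variance is $\{1+o(1)\}M/n$. In both models $E(|Y-\eta_n|^3|X)\le Cv(\eta_n)$ on the support of $\tilde\tau$. The third absolute moments of the summands therefore add up to $O(h/(n^2r))$. The ratio of this to $(h\log n/n)^{3/2}$ is $O(\epsilon_n/(r\log n))$, which tends to zero. By Lyapunov's theorem,

$$\{n/(h\log n)\}^{1/2}U\Rightarrow N(0,I). \tag{A.4}$$

The entries of $\hat M$ have variance $O(h/(nr))=o(h^2)$. Lemma 2 then gives $\hat M=M+O_p(h)$, and so $\hat M^{-1}=O_p(1/(h\log n))$.

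The entries of $R$ have variance at most $C\|\delta\|_\infty^2h/(nr)$. This is $o_p(h/n)$ by Lemma 1(a), because $\ell/(2\ell+1)<1/2$. By Lemma 2, the mean of $R$ is $M\beta(\delta)+\Lambda(\delta)$. The functionals $\beta$ and $\Lambda$ have norms $O(h^{-1/2})$ and $O(h^{1/2})$, and they do not depend on the third block. Lemma 1(a) therefore gives

$$\beta(\delta)=O_p((Nh)^{-1/2}),\qquad\Lambda(\delta)=O_p((h/N)^{1/2}).$$

It follows that

$$\hat M^{-1}R-\beta(\delta)=\hat M^{-1}\{(M-\hat M)\beta(\delta)+\Lambda(\delta)+o_p((h/n)^{1/2})\}=O_p\Big(\frac{1}{\sqrt{Nh}\,\log n}\Big).$$

The right-hand side is $O_p(\epsilon_n(\log n)^{-1/4})$. Since $\theta_n-h^{-1}\int K_o\check m_1=\|K\|_2^2\beta_o(\delta)$, we obtain

$$\hat\theta-\theta_n=\|K\|_2^2(\hat M^{-1}U)_o+o_p(\epsilon_n).$$

The limits in Theorems 2 and 3 follow from (A.4) and (A.1).

For (4), take $\delta$ to be the first component of $\eta_n-\check\eta$. It depends only on $x_1$ and integrates to zero. Row $o$ of (A.8) then reduces to $M_{oo}\beta_o(\delta)+\Lambda_o(\delta)$. The same argument applies with $K_o$ and $M_{oo}$ in place of $\tilde{\mathbf K}$ and $M$, and the limiting variance is $V_O$. ■

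**Proof of the Lower Bounds in Theorems 1 and 3.** For fixed $t\in\mathbb R^{\mathcal V}$, let

$$\eta_{n,t}=\eta+\Delta,\qquad\Delta=\epsilon_nt^T\mathbf K .$$

This is a local sequence, because $\epsilon_nh^{-\ell}=O(1)$ by A5. After recentering the components, it changes $\theta_n$ by $\epsilon_n\{\|K\|_2^2t_o+O(h)\}$.

Suppose that two values $u,u'$ of the index satisfy $|u-u'|\le s$. The squared Hellinger distance between the corresponding response laws is at most

$$\frac{Cs^2}{\operatorname{dist}(u,\mathcal E)+s}. \tag{A.5}$$

To see this, bound it by $\{\sqrt{F(u)}-\sqrt{F(u')}\}^2$, plus the same expression in $1-F$ in the Bernoulli model. Then consider separately the cases $\operatorname{dist}(u,\mathcal E)\ge2s$ and $\operatorname{dist}(u,\mathcal E)<2s$.

Let $Q_{n,t}$ be the law of the sample when $\Delta$ is added to the index only on the set $\{v(\eta)\ge r\}$. Outside this set, adding $\Delta$ changes the response law only where $D<2r$. By (A.2) and (A.5), the squared Hellinger distance between $Q_{n,t}$ and the law of the sample under $\eta_{n,t}$ is at most

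$$Cnh\int_0^{2r}\frac{\epsilon_n^2}{s+\epsilon_n}\,ds\le C\,\frac{\log(r/\epsilon_n)}{\log n}\to0. \tag{A.6}$$

It is therefore enough to prove (a), and (b) for truncated squared error, under $Q_{n,t}$.

On $\{v(\eta)\ge r\}$ we have $|\Delta|/v(\eta)\le C(\log n)^{-3}$. Define

$$Z_i=1\{v(\eta(X_i))\ge r\}\,\frac{\Delta(X_i)\{Y_i-\eta(X_i)\}}{v(\eta(X_i))}.$$

On this set, the log likelihood ratio of one observation is $\log(1+Z_i)$ in the Bernoulli model and $Y_i\log(1+\Delta/\eta)-\Delta$ in the Poisson model. In both cases it equals

$$Z_i-\tfrac12G_i\{1+O((\log n)^{-3})\},$$

where $G_i=Z_i^2$ or $G_i=Y_i\Delta^2/\eta^2$, respectively, and $G_i=0$ off the set. Under $Q_{n,0}$,

$$EZ_i=0,\qquad EG_i=EZ_i^2,\qquad E|Z_i|^3+EG_i^2=o(EZ_i^2).$$

Lemma 2, with $\tilde\eta=\eta$ and $\tilde{\mathbf K}=\mathbf K$, gives $nEZ_i^2\to t^TIt$. By the theorems of Lyapunov and Chebyshev,

$$\log\frac{dQ_{n,t}}{dQ_{n,0}}=t^T\xi_n-\frac12t^TIt+o_p(1),\qquad\xi_n\Rightarrow N(0,I). \tag{A.7}$$

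We now use the convolution and local asymptotic minimax theorems (van der Vaart and Wellner, 1996, Theorems 3.11.2 and 3.11.5). Suppose that (A.7) holds and that the normalized change in the parameter converges to $g^Tt$. The first theorem says that every regular limit law has $N(0,g^TI^{-1}g)$ as a convolution factor. The second says that, for symmetric bowl-shaped losses, the supremum over finite sets of $t$ of the lower limit of the maximum risk is at least the risk of that normal law. Here $g^Tt=\|K\|_2^2t_o$, so $g^TI^{-1}g=\Gamma V_O$ by (A.1). Letting the truncation level of the loss increase proves the lower bound in Theorem 3.

For Theorem 1, use only $t_o$, which gives the variance $V_O$. To keep $m_1$ centered and $c$ fixed, subtract $\epsilon_nt_oh\,\psi(x_1)$ from the index. Here $\psi$ is a fixed smooth density supported in the neighborhood on which (A.2) holds. Since $\Delta$ now depends only on $x_1$, (A.2) also holds for $\eta+\Delta$. By (A.5), the subtraction changes the law of the sample by a squared Hellinger distance of $O(n\epsilon_n^2h^2\log n)=O(h)$. It changes $\theta_n$ by $O(\epsilon_nh)$. Both are negligible. ■

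**Proof of the Inequalities in Theorem 3.** Only even powers contribute to (5). We have $(P^2)_{oo}>0$ and $(P^{2j})_{oo}\le1$, so that $1<\Gamma\le(1-\lambda^2)^{-1}=\ell^2/(2\ell-1)$. Equality holds if and only if $(P^2)_{oo}=1$, that is, if and only if no neighbor of $o$ is joined to another row. ■

It remains to give the lemmas. The first concerns the preliminary estimates.

**LEMMA 1.** *Under Assumptions* A *and* B*, the following hold along every local sequence.*

*(a) Let $L$ be a linear functional on additive functions, with $L_2$ norm $\|L\|$, that may depend on the first two blocks. Then $L(\check\eta-\eta_n)=O_p(\|L\|/\sqrt N)$. Also, $\|\check\eta-\eta_n\|_\infty^2=O_p(N^{-1/2}\log n)$.*

*(b) With probability tending to one, $\|\tilde\eta-\eta\|_\infty+\|\tilde\eta-\eta_n\|_\infty\le r/\log n$. Moreover, the estimated vertices correspond one to one with $\mathcal V$, and $|\tilde K_a-K_a|\le1_{T_a}/\log n$ for every $a$.*

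**Proof of Lemma 1.** By A3 and compactness, there is a finite union $\mathcal A_0$ of closed boxes in $\{\sigma^2>0\}$ whose sides, in each coordinate, have relative interiors covering $[0,1]$. Let $f$ be additive. On any one of the boxes, orthogonality shows that $f_\alpha$ is within $C\|f\|_{L_2(\mathcal A_0)}$ of a constant, in $L_2$ of the corresponding side. The sides overlap and $[0,1]$ is connected, so the same is true on all of $[0,1]$. Thus $f$ is that close to a constant on the cube, and hence

$$\|f\|_2\le C\|f\|_{L_2(\mathcal A_0)}.$$

Bernstein's inequality and a union bound give $\|\bar m-F(\eta_n)\|_\infty=O_p(N^{-1/(d+2)}\sqrt{\log n})$. So $\mathcal A_0\subset\mathcal A\subset\{v(\eta_n)>0\}$ with probability tending to one, and we condition on this event.

Let $\mathcal S$ be the space of additive step functions. Its dimension is at most $dk$, and $\|f\|_\infty^2\le Ck\|f\|_2^2$ on $\mathcal S$. We apply the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). It concerns a sum of independent positive semidefinite $j\times j$ matrices, each of norm at most $B$, whose expectation has smallest eigenvalue $\mu$. The smallest eigenvalue of the sum is less than $\mu/2$ with probability at most $je^{-\mu/(8B)}$. In our case $\mu/B\ge N/(Ck)$. Hence, with probability tending to one in each of the two blocks,

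$$N^{-1}\sum1_{\mathcal A}(X_i)f(X_i)^2\ge\|f\|_2^2/C\quad\text{for all }f\in\mathcal S .$$

Let $\hat f$ be the least squares fit in either block. Let $g\in\mathcal S$ represent the restriction of $L$ to $\mathcal S$ in this empirical inner product. Then $\|g\|_2\le C\|L\|$ and $L(\hat f)=\sum a_iY_i$, where $a_i=1_{\mathcal A}(X_i)g(X_i)/N$. These weights satisfy

$$\sum a_i^2=L(g)/N\le C\|L\|^2/N,\qquad\max|a_i|\le C\sqrt k\,\|L\|/N .$$

They reproduce $L$ on $\mathcal S$, and $\eta_n$ is uniformly within $C/k$ of $\mathcal S$. The bias given the design is therefore at most $C\|L\|/k$. By Bernstein's inequality, for $1\le y\le2\log n$,

$$|L(\hat f-\eta_n)|\le C\|L\|\sqrt{y/N}$$

with conditional probability at least $1-2e^{-y}$. This is the first claim in (a). For the second, apply the bound with $y=2\log n$ to the bin averages of the components, which have norm at most $\sqrt k$.

For (b), apply the same bound to the coefficients of the components in the orthonormal Legendre bases of the cells. The piecewise polynomial projection is then uniformly within $O_p(N^{-\ell/(2\ell+1)}\sqrt{\log n})$ of $\eta_n$. For large $n$, $\eta_n$ is admissible in the definition of $\tilde\eta$. Hence $\tilde\eta$ is uniformly within $O_p(r/(\log n)^2)$ of both $\eta_n$ and $\eta$. The second derivatives of $\tilde\eta-\eta$ are $O(\log n)$, so by interpolation its first derivatives are uniformly $O_p(\sqrt r)$.

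For $d\ge3$ there is nothing more to prove, because $\tilde K_o=K_o$. For $d=2$, the rows lie on levels $m_1=m_1(x_1^0)+j$ and the columns on levels $c+m_2=-m_1(x_1^0)+j'$, where $j$ and $j'$ are integers. They are joined when $j+j'\in\mathcal E$, and the estimated graph has the same description. By B2, every level that is reached and attained is attained only at interior points with nonzero slope. The estimated component therefore attains the estimated level the same number of times. A level that is not attained remains unattained, by compactness. Thus the graphs agree with probability tending to one. The positions differ by $O_p(r)$ and the slopes by $O_p(\sqrt r)$. It follows that $\tilde K_a$ is supported in $T_a$ and that $\|\tilde K_a-K_a\|_\infty=O_p(r/h+\sqrt r)=o_p(1/\log n)$. ■

The second lemma identifies the local information matrix.

**LEMMA 2.** *Under Assumptions* A *and* B*, suppose that $\|\tilde\eta-\eta\|_\infty\le r/2$. Suppose also that each $\tilde K_a$ is a function of $x_{\alpha(a)}$ with $|\tilde K_a-K_a|\le1_{T_a}/\log n$. Then, for every square integrable additive $\delta$,*

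$$\int\tilde{\mathbf K}\tilde\tau p\,\delta\,dx=M\beta(\delta)+\Lambda(\delta),\qquad\beta_a(\delta)=\frac{\int K_a\delta_{\alpha(a)}}{\int K_a^2}, \tag{A.8}$$

*where $\Lambda$ is linear and $|\Lambda(\delta)|\le C\sqrt h\,\|\delta\|_2$. Furthermore, $\int\tilde{\mathbf K}\tilde{\mathbf K}^T\tilde\tau p\,dx=M+O(h)$.*

**Proof of Lemma 2.** Call a function of one variable *negligible* if its squared $L_2$ norm is $O(h)$. We show that, up to negligible functions, the one-dimensional marginals of $\tilde K_a\tilde\tau p$ are as follows.

(i) In the coordinate $\alpha(a)$, the marginal is $s_aw_a\log(1/r)K_a$.

(ii) If $d=2$, the other marginal is $\sum_bs_bw_{ab}\log(h/r)K_b$.

(iii) If $d\ge3$, the other marginals are zero.

Because $s_b\int K_b^2=hs_o\|K\|_2^2$, these statements and the Cauchy–Schwarz inequality give (A.8). The last claim of the lemma follows on taking $\delta=\tilde K_b$. For this choice, $\|\delta\|_2=O(\sqrt h)$ and $\beta_a(\delta)=1\{a=b\}+O(1/\log n)$.

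Let $\omega=p\,1\{v(\eta)\ge r\}/v(\eta)$. Both $\omega$ and $\tilde\tau p$ vanish where $v(\eta)<r/2$. By considering the cases $v(\eta)<2r$ and $v(\eta)\ge2r$, we obtain

$$|\tilde K_a\tilde\tau p-K_a\omega|\le C\,1_{T_a}1\{D\ge r/2\}\Big(\frac1{D\log n}+\frac r{D^2}\Big). \tag{A.9}$$

In addition,

$$|\tilde K_a\tilde\tau p|\le C\,1_{T_a}1\{D\ge r/2\}/D. \tag{A.10}$$

*Statement* (i). Let $\alpha=\alpha(a)$ and $|x_\alpha-z_a|\le2h_a$. Integrate $\omega$ over $x_{-\alpha}$, using the Lipschitz density of $(X_\alpha,\eta(X))$ near $\mathcal E$. Each $e\in\mathcal E$ contributes from one side only, and the result is $s_aw_a\log(1/r)+O(1+h\log n)$. By (A.3), the integral of (A.9) over $x_{-\alpha}$ is $O(1)$. These errors are bounded and are confined to an interval of length $O(h)$, so they are negligible.

*Statement* (ii). By symmetry we may take $a$ to be a row. Let $\rho(x_2)$ be the distance from $x_2$ to the nearest neighbor of $a$. By B2 and compactness, $D(z_a,x_2)\ge\rho(x_2)/C$. Choose $C_1$ large. Where $\rho(x_2)\ge C_1h$, all the neighboring $K_b$ vanish, and $D\ge\rho(x_2)/(2C)$ on $T_a$. By (A.10), the marginal on this range is $O(h/\rho(x_2))$, which is negligible.

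Now let $|x_2-z_b|<C_1h$ for a neighbor $b$, and put $e=\eta(z_a,z_b)$. Let $H=[z_a-C_2h,z_a+C_2h]$. Choose $C_2$ so large that $H$ contains the $x_1$-range of $T_a$, and contains the nearby root of $\eta(\cdot,x_2)=e$ at a distance of at least $h$ from its ends. Put $y_1=(x_1-z_a)/h_a$ and $y_2=(x_2-z_b)/h_b$. For $x_1\in H$, the choice of the bandwidths gives

$$\eta(x)-e=hs_o(\pm y_1\pm y_2)+O(h^2).$$

The kernel is even and Lipschitz, so $|K_a-K_b|\le C(D/h+h)$. Since $\omega\le C/D$,

$$\int K_a\omega\,dx_1=K_b\int_H\omega\,dx_1+O(1+h\log n).$$

Change the variable of integration from $x_1$ to $\eta$. On $H$ we have $p/|m_1'|=p(z_a,z_b)/s_a+O(h)=s_bw_{ab}+O(h)$. The range of $\eta$ extends a distance of exact order $h$ on each side of $e$. Therefore

$$\int_H\omega\,dx_1=s_bw_{ab}\log(h/r)+O(1).$$

By (A.3) at the vertex $b$, the integral of (A.9) over $x_1$ is $O(1)$. These errors are again bounded and confined to intervals of length $O(h)$.

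*Statement* (iii). Fix $\alpha\ge2$, and choose $\beta\notin\{1,\alpha\}$ as in B3. Hold all coordinates fixed except $x_1$ and $x_\beta$, and consider the set $T_o\cap\{D\le s\}$. Because $m_1'(x_1^0)\ne0$, its section at any $x_\beta$ has length at most $C\min(s,h)$. The section is empty unless $m_\beta(x_\beta)$ is within $C(s+h)$ of one of at most two given values. By B3, the set has area at most $C\min(s,h)(s+h)^\nu$.

Summing over dyadic values of $s\ge r/2$ shows that the $x_\alpha$-marginal of the bound (A.10) is at most $Ch^\nu\log n$. By (A.3), its integral is at most $Ch\log n$. Its squared $L_2$ norm is therefore at most $Ch^{1+\nu}(\log n)^2=O(h)$. ■
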